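# Concentration of Measure Does Not Imply Efficient Black-Box Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data distribution is concentrated, every classifier has adversarial examples close to most inputs. For product and Gaussian measures, such examples can also be found with polynomially many label queries. We prove that this fails for concentrated measures in general, even if the attacker knows the distribution and has unlimited computation. We construct a linear code in $\{0,1\}^n$ on which every balanced classifier has adversarial examples at Hamming distance $O(\sqrt n)$, as on the full cube. Against a suitable random classifier, no adaptive attacker with quasi-polynomially many queries finds one within distance $\sqrt n\cdot 2^{\Omega(\sqrt{\log n}/\log\log n)}$, except with vanishing probability. The same gap holds in Euclidean space under Gaussian concentration. The main ingredient is a new concentration inequality for Reed–Muller codes: when the number of variables is large, any two dense subsets lie almost as close as the minimum distance allows.

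## 1 Introduction

Concentration of measure is a standard explanation for adversarial examples (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019). If most points are close to every set of noticeable measure, then most inputs are close to a region with a different label, whatever the classifier.

This argument shows only that a perturbation exists. Mahloujifar and Mahmoody (2019) asked whether a classifier could still be robust against efficient attackers, and introduced *computational concentration of measure*: given a random point and a membership oracle for a large set, find a nearby point of the set. For product measures, Etesami et al. (2020) matched the existential bound up to a constant, and they left further concentrated spaces for future work. Beigi et al. (2025) settled the Gaussian measure with Euclidean distance.

These algorithms use the independence of the coordinates, whereas the existential argument uses only concentration. It is therefore natural to ask:

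> *Is concentration of measure alone enough to find nearby adversarial examples with polynomially many label queries?*

We show that it is not, in both the Hamming and the Euclidean metric. The result is unconditional.

### 1.1 Our Contributions

- **A separation in Hamming distance (Theorem 3).** We give a linear code whose uniform measure satisfies the concentration bound $O(\sqrt{n\ln(2/\varepsilon\delta)})$ of the cube whenever $\ln(2/\varepsilon\delta)\le\sqrt n$. Attackers with quasi-polynomially many queries lose a factor $2^{\Omega(\sqrt{\log n}/\log\log n)}$, which exceeds every power of $\log n$.
- **A separation in Euclidean distance (Theorem 4).** The same loss occurs for a measure on $\mathbb R^n$ with dimension-free Gaussian concentration.
- **Concentration of Reed–Muller codes (Theorem 1).** For polynomials of degree $d$ in at least $8^d$ variables, any two sets of constant measure are within relative distance $O(d^{3/2}2^{-d})$. The spectral method gives $O(2^{-d/2})$, and the minimum distance is $2^{-d}$.

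### 1.2 Related Work

**Lower bounds for attacks.** Etesami et al. (2020) proved exponential lower bounds on product spaces for non-adaptive algorithms and for algorithms that query only near the input. Unrestricted algorithms succeed there. Głuch and Urbanke (2021) bounded the query complexity of attacks through the entropy of decision boundaries. Garg et al. (2020) used cryptography to build tasks that separate efficient from unbounded attackers, and Bubeck et al. (2019) studied hardness for the learner. To our knowledge, no superpolynomial query lower bound at the concentration radius was known for unrestricted attackers who know the distribution.

**Analysis on Reed–Muller codes.** Barak et al. (2012) developed Fourier analysis on these codes, using the testing theorem of Bhattacharyya et al. (2010) to control the spectrum. We use the same framework. Isolating a linear part by random restrictions and then biasing the input follows the pattern of Dinur et al. (2006) on the cube. Our lower bound uses the counting argument of Kaufman et al. (2012). It also estimates correlations on a random subspace, as in list decoding (Goldreich and Levin, 1989; Gopalan et al., 2008).

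## 2 Problem Setting

Throughout, $\log$ has base two, $c,C,C_1$ are positive absolute constants, and $\Lambda=\ln(2/\varepsilon\delta)$.

**Concentration.** We bound the distance between any two sets of measures at least $\varepsilon$ and $\delta$. Such a bound implies that all but a $\delta$ fraction of points lie within that distance of any set of measure $\varepsilon$.

**Black-box attacks.** A classifier maps the ambient space to $\{\pm1\}$. It is *balanced* if both classes have $\mu$-measure $1/2$. A *$q$-query attacker* is a randomized algorithm that receives $x\sim\mu$, adaptively asks for the labels of at most $q$ arbitrary points, and outputs a point $x'$. It *succeeds at radius $R$* if $x'$ is within distance $R$ of $x$ and has the other label. The attacker knows $\mu$ and the law of the classifier, and its running time is unlimited.

**Reed–Muller codes.** Let $\mathrm{RM}(m,d)$ be the group of polynomials $\mathbb F_2^m\to\mathbb F_2$ of degree at most $d$, with the uniform measure. Its dimension is at most $(m+1)^d$. The relative weight $\mathrm{wt}(e)=\Pr_z[e(z)=1]$ of a nonzero element is at least $2^{-d}$.

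A *flat* is an affine subspace. The indicators $1_V$ of flats of codimension $d$ have weight $2^{-d}$ and generate the group. We call $f:\mathrm{RM}(m,d)\to\mathbb R$ *flat-Lipschitz* if $|f(x+1_V)-f(x)|\le1$ for all $x$ and all such $V$.

A separation has to overcome two difficulties.

**(A) Concentration must hold for every set.** The walk that adds a random $1_V$ has spectral gap of order $2^{-d}$. This gives concentration at relative distance $2^{-d/2}$ (Alon and Milman, 1985), far above the range of our lower bound. We must exploit rare flats along which a function changes much more than it typically does.

**(B) Those rare moves must be hard to find.** On the cube, an attacker can estimate a gradient and combine many small gains. We must rule out every such strategy, including those that query far from the input.

Both are resolved by taking $m$ much larger than $d$. The concentration proof uses the large number of variables, while a $q$-query attacker turns out to benefit from only about $\log q$ of them.

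## 3 The Construction

For large $n$, set
$$d=\lfloor\tfrac14\sqrt{\log n}\rfloor,\qquad m=8^d,\qquad n_0=2^{4d^2},\qquad r=d^{3/2}2^{-d}n_0,\qquad L=\lfloor n/r^2\rfloor .$$
Then $\sqrt{n_0}\le r\le n_0\le n^{1/4}$, and so $Ln_0\le n$.

**Phase 1: The distribution.** Choose $z_1,\dots,z_{n_0}\in\mathbb F_2^m$ so that the linear map $E(x)=(x(z_1),\dots,x(z_{n_0}))$ satisfies
$$\tfrac12 n_0\,\mathrm{wt}(x+y)\le \mathrm{Ham}(E(x),E(y))\le 2n_0\,\mathrm{wt}(x+y)\quad\text{for all }x,y\in\mathrm{RM}(m,d).\tag{1}$$
Independent uniform points work with high probability. Indeed, $n_0\ge16\cdot2^d(m+1)^d$ for $d\ge4$, so by the Chernoff bound each nonzero $x+y$ violates (1) with probability at most $2e^{-2(m+1)^d}$. There are at most $2^{(m+1)^d}$ such words.

Let $\mathcal B$ be the image of $E$. Our distribution $\mu$ is uniform on the linear code
$$\mathcal C=\mathcal B^L\times\{0,1\}^{n-Ln_0}.$$

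**Phase 2: The classifier.** For a vector $g=(g_z)_{z\in\mathbb F_2^m}$ of independent standard Gaussians, define
$$f_g(x)=2^{-m/2}\sum_z g_z(-1)^{x(z)} .$$
Draw independent copies $g^1,\dots,g^L$. Given a point of $\{0,1\}^n$, decode each of its first $L$ blocks to a nearest word $E(y_i)$, breaking ties by a fixed rule. Its label is the sign of
$$F(y)=\sum_{i=1}^L\tanh f_{g^i}(y_i).$$
Almost surely $F$ has no zero. Adding the constant polynomial $1$ to every block negates $F$, so the classifier is balanced.

## 4 Theoretical Analysis

### 4.1 Concentration near the minimum distance

**Theorem 1.** *Let $d\ge2$ and $m\ge8^d$.*

*(i) Every flat-Lipschitz $f$ on $\mathrm{RM}(m,d)$ has $\operatorname{Var}f\le Cd^3$.*

*(ii) Any two subsets of measures at least $\varepsilon$ and $\delta$ contain points $x$ and $y$, respectively, with $\mathrm{wt}(x+y)\le Cd^{3/2}2^{-d}\Lambda$.*

The proof is in Appendix A. For constant $\varepsilon$ and $\delta$, part (ii) is optimal up to the factor $d^{3/2}$. A lower bound on $m$ is necessary: $\mathrm{RM}(d,d)$ is the full cube, where the correct distance has order $2^{-d/2}$.

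### 4.2 What an attacker can gain

The next theorem says that an algorithm cannot find a light perturbation that changes $f_g$ noticeably, even if it sees exact values.

**Theorem 2.** *Let $h$ be a positive integer, and suppose that*
$$k:=\Big\lfloor\frac{d}{2\log(2h+2)}\Big\rfloor-4\ \ge0 .$$
*Fix $x\in\mathrm{RM}(m,d)$. If a randomized algorithm makes at most $q$ adaptive evaluations of $f_g$ and outputs $y\in\mathrm{RM}(m,d)$, then*
$$\Pr\Big[\mathrm{wt}(x+y)\le2^{k-d},\ |f_g(y)-f_g(x)|\ge2^{-d/8}\Big]\le21(q+2)2^{2d-h}+2\exp\!\big(1-2^{d/4}/72\big).$$

The proof is in Appendix B. The bound does not depend on $m$, so $m$ can be as large as Theorem 1 requires.

### 4.3 The separations

Fix a constant $K\ge1$, and put
$$q=2^{(\log n)^K},\qquad \Gamma=2^{\sqrt{\log n}/(100K\log\log n)}.$$

**Theorem 3 (Hamming distance).** *For all sufficiently large $n$, the construction of Section 3 has the following properties.*

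*(i) If $\Lambda\le\sqrt n$, any two sets of $\mu$-measures at least $\varepsilon$ and $\delta$ are within Hamming distance $C\sqrt{n\Lambda}$.*

*(ii) Every $q$-query attacker succeeds at radius $\Gamma\sqrt n$ with probability at most $1/\Gamma$, over the input, the classifier and its own coins.*

**Theorem 4 (Euclidean distance).** *For all sufficiently large $n$, there are a probability measure on $\mathbb R^n$ and a random balanced classifier with the following properties.*

*(i) Any two sets of measures at least $\varepsilon$ and $\delta$ are within Euclidean distance $\sqrt\Lambda$.*

*(ii) Every $q$-query attacker succeeds at radius $\Gamma$ with probability at most $1/\Gamma$.*

Both proofs are in Appendix C. Neither construction depends on $K$ or on the attacker.

To compare with computational concentration, let $S$ be the positive class. It has measure $1/2$, and label queries are membership queries to $S$. By averaging, for each algorithm there is such a set that it reaches within the stated radius with probability at most $1/2+1/\Gamma$. Thus the guarantees of Etesami et al. (2020) and Beigi et al. (2025) do not extend to all measures with the same concentration radius, even with a polylogarithmic loss in distance.

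Since $\mathcal C$ is linear, $\mu$ and all its coordinate conditionals can be sampled in polynomial time from a generator matrix. An exact generative model of the data therefore does not remove the obstacle.

## 5 Conclusion

Concentration can force adversarial examples to exist at a distance that no query-efficient attacker attains. An argument that efficient attacks are inevitable must therefore use more about the data than its concentration radius.

The gap we prove is superpolylogarithmic but smaller than any power of $n$, and we do not claim that our classifiers can be evaluated in polynomial time. Obtaining a polynomial gap, or an efficiently computable classifier, remains open.

## References

- N. Alon and V. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory B*, 1985.
- B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer. Making the long code shorter. *FOCS*, 2012.
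- S. Beigi, O. Etesami, M. Mahmoody and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. *ISAAC*, 2025. arXiv:2509.21502.
- A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan and D. Zuckerman. Optimal testing of Reed–Muller codes. *FOCS*, 2010.
- S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.
- I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *STOC*, 2006.
- O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020. arXiv:1907.05401.
- A. Fawzi, H. Fawzi and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- S. Garg, S. Jha, S. Mahloujifar and M. Mahmoody. Adversarially robust learning could leverage computational hardness. *ALT*, 2020.
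- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
- G. Głuch and R. Urbanke. Query complexity of adversarial attacks. *ICML*, 2021.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- P. Gopalan, A. Klivans and D. Zuckerman. List-decoding Reed–Muller codes over small fields. *STOC*, 2008.
- T. Kaufman, S. Lovett and E. Porat. Weight distribution and list-decoding size of Reed–Muller codes. *IEEE Trans. Inf. Theory*, 2012.
- S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
- S. Mahloujifar and M. Mahmoody. Can adversarially robust learning leverage computational hardness? *ALT*, 2019. arXiv:1810.01407.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix A. Concentration of Reed–Muller Codes

**Overview.** We first bound the linear Fourier weight of a flat-Lipschitz function. If that weight were large, tilting the input on one flat would make the increment along that flat too large. The nonlinear terms cannot cancel this effect, because a random flat rarely contains many affinely independent points. Affinely dependent points are handled by first removing a few heavy flats. Random restrictions then extend the bound to all degrees.

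### A.1 Preliminaries

Every character of $\mathrm{RM}(m,\ell)$ has the form $\chi_T(x)=(-1)^{\sum_{z\in T}x(z)}$ for some $T\subseteq\mathbb F_2^m$. Its degree $\deg\chi$ is the least size of such a $T$. We write $\hat f(T)=\mathbb E[f\chi_T]$ and $b_T=\prod_{z\in T}b_z$.

The dual code $\mathrm{RM}(m,m-\ell-1)$ has minimum distance $2^{\ell+1}$. Hence **the characters $\chi_T$ with $|T|<2^\ell$ are orthonormal.**

Let $\operatorname{rk}T$ be the largest size of an affinely independent subset of $T$. For a uniform flat $V$ of codimension $\ell$,
$$\Pr[T\subseteq V]\le2^{-\ell\operatorname{rk}T},\tag{2}$$
with equality for singletons. Indeed, given that $V$ contains some points, it contains a further point outside their affine span with probability at most $2^{-\ell}$.

We use three published results.

- **Optimal testing** (Bhattacharyya et al., 2010; stated for characters by Barak et al., 2012). There is an absolute $c_0>0$ such that, for $m\ge\ell+2$, every character $\chi$ of $\mathrm{RM}(m,\ell)$ satisfies $\Pr_V[\chi(1_V)=-1]\ge c_0\min\{2^{-\ell}\deg\chi,1\}$.
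- **Bonami's inequality** (O'Donnell, 2014, Chapter 9). On a Boolean cube, $\|G\|_4^2\le\sum_T3^{|T|}\hat G(T)^2$.
- **Bernstein's inequality.** A real polynomial $p$ of degree at most $D$ satisfies $|p'(0)|\le D\max_{[-1,1]}|p|$.

For flat-Lipschitz $f$ on $\mathrm{RM}(m,\ell)$, expand $\mathbb E(f(x+1_V)-f(x))^2\le1$ in characters. The testing theorem gives
$$\sum_\chi\hat f(\chi)^2\min\{2^{-\ell}\deg\chi,1\}\le\frac1{4c_0},\qquad\text{and hence}\qquad\operatorname{Var}f\le\frac{2^\ell}{4c_0}.\tag{3}$$

### A.2 Tilting inside the code

**Lemma 1.** *Let $\ell\ge1$, $\tau=2^\ell$ and $\Psi:\mathrm{RM}(m,\ell)\to[-1,1]$. If $b\in[-1,1]^{\mathbb F_2^m}$ and $\|b\|_2^2\le\tau/10$, then*
$$\Big|\sum_{|T|<\tau}\hat\Psi(T)\,b_T\Big|\le3.$$

*Proof.* We first work on the full cube $\{\pm1\}^{\mathbb F_2^m}$. The Riesz product $R(u)=\prod_z(1+b_zu_z)$ equals $G^2$, where
$$G(u)=\prod_z(\alpha_z+\beta_zu_z),\qquad \alpha_z,\beta_z=\tfrac12\big(\sqrt{1+b_z}\pm\sqrt{1-b_z}\big).$$
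Here $\alpha_z^2+\beta_z^2=1$ and $\beta_z^2\le b_z^2/2$.

Let $G_0$ be the part of $G$ of degree less than $\tau/2$. Bonami's inequality gives
$$\|G\|_4^2,\ \|G_0\|_4^2\le\prod_z(1+2\beta_z^2)\le e^{\|b\|_2^2},$$
$$\|G-G_0\|_4^2\le3^{-\tau/2}\prod_z(1+8\beta_z^2)\le3^{-\tau/2}e^{4\|b\|_2^2}.$$
Therefore
$$\|R-G_0^2\|_2\le\|G-G_0\|_4\,\|G+G_0\|_4\le2\cdot3^{-\tau/4}e^{5\|b\|_2^2/2}\le2 .$$
Let $R_0=\sum_{|T|<\tau}b_Tu_T$ be the part of $R$ of degree less than $\tau$. Since $G_0^2$ also has degree less than $\tau$, we have $\|R_0-G_0^2\|_2\le2$.

Now substitute $u_z=(-1)^{x(z)}$ with $x$ uniform in the code. By orthonormality, polynomials of degree less than $\tau$ have the same $L^2$ norm on the code as on the cube. Hence $\mathbb E_x|R_0|\le\|G_0\|_2^2+2\le3$. The sum in the statement equals $\mathbb E_x[\Psi R_0]$. ∎

### A.3 The linear Fourier weight

**Lemma 2.** *Let $\ell\ge1$ and $m\ge8^\ell$. Every flat-Lipschitz $\Phi$ on $\mathrm{RM}(m,\ell)$ satisfies $\sum_z\hat\Phi(\{z\})^2\le C\ell^2$.*

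*Proof.* Let $\tau=2^\ell$, and assume without loss of generality that $\mathbb E\Phi=0$. Write $a_z=\hat\Phi(\{z\})$ and $M(U)=\sum_{z\in U}a_z^2$.

For a flat $V$ of codimension $\ell$, put $\Psi_V(x)=\Phi(x)-\Phi(x+1_V)$. Then $|\Psi_V|\le1$, and
$$\hat\Psi_V(T)=2\hat\Phi(T)\,\mathbf 1\{|T|\text{ odd}\}\qquad\text{for }T\subseteq V.\tag{4}$$
In particular, Bessel's inequality gives
$$M(V)\le1/4\quad\text{for every flat $V$ of codimension }\ell.\tag{5}$$

*Step 1: Removing heavy flats.* Start with $Z=\emptyset$. While some flat $U$ of dimension less than $\tau$ has $M(U\setminus Z)>\tau^{-2}$, add $U$ to $Z$.

After at most $\tau^2/4$ additions we have $\operatorname{rk}Z\le\tau^3/4\le m-\ell$, so $Z$ lies in a flat of codimension $\ell$. After exactly $\tau^2/4$ additions we would have $M(Z)>1/4$, contradicting (5). The process therefore stops earlier, with
$$M(Z)\le\tfrac14,\qquad M(U\setminus Z)\le\tau^{-2}\ \text{ for every flat $U$ of dimension less than }\tau.\tag{6}$$

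*Step 2: Tilting on one flat.* Fix $V$ of codimension $\ell$, and define
$$\sigma_V^2=M(V\setminus Z),\qquad B_V^2=\sum_{T\subseteq V,\ |T|<\tau}\hat\Phi(T)^2\,\tau^{\operatorname{rk}T},\qquad D_V=\lceil\log(2+10B_V)\rceil .$$
We claim that
$$\tau\sigma_V^2\le90D_V^2.\tag{7}$$

We may assume $\sigma_V>0$. Let
$$\theta=\min\{\tau,\sqrt{\tau/10}/\sigma_V\},\qquad b_z=\theta a_z\mathbf 1\{z\in V\setminus Z\}.$$
Then $\|b\|_2^2\le\tau/10$. By (6), $\sum_{z\in U}b_z^2\le1$ for every flat $U$ of dimension less than $\tau$. In particular $|b_z|\le1$.

Consider the polynomial
$$p(t)=\sum_sp_st^s=\sum_{\substack{T\subseteq V,\ |T|<\tau\\ |T|\text{ odd}}}\hat\Phi(T)\,b_T\,t^{|T|}.$$
Its linear coefficient is $p_1=\theta\sigma_V^2$. By (4) and Lemma 1, applied to $\Psi_V$ and $tb$, we have $|p|\le3/2$ on $[-1,1]$.

For $s<\tau$, the Cauchy–Schwarz inequality gives
$$p_s^2\le B_V^2\sum_{|T|=s}b_T^2\,\tau^{-\operatorname{rk}T}\le\frac{B_V^2}{s!}\sum_{z_1,\dots,z_s}b_{z_1}^2\cdots b_{z_s}^2\,\tau^{-\operatorname{rk}\{z_1,\dots,z_s\}}.$$
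Sum over $z_s$ with the earlier points fixed. Points in the affine span of the earlier ones leave the rank unchanged and contribute a factor at most $1$. All other points raise the rank by one and contribute a factor at most $\|b\|_2^2/\tau\le1/10$. By induction $p_s^2\le B_V^2(1.1)^s/s!$. Since $4.4^s/s!\le e^{4.4}<100$, we obtain
$$|p_s|\le10B_V2^{-s}.$$

The terms of degree above $D_V$ thus contribute at most $1$ on $[-1,1]$. The truncation of $p$ to degree $D_V$ is bounded by $3$ there, and Bernstein's inequality yields $\theta\sigma_V^2\le3D_V$. Either value of $\theta$ now gives (7).

*Step 3: Averaging.* Take $V$ uniformly at random. By (2), Bessel's inequality and (3),
$$\mathbb EB_V^2\le\operatorname{Var}\Phi\le C\tau.$$
Since $D_V\le C(\ell+B_V/\sqrt\tau)$, it follows that $\mathbb ED_V^2\le C\ell^2$. Also $\mathbb E[\tau\sigma_V^2]=M(\mathbb F_2^m\setminus Z)$. Combining these facts with (6) and (7) proves the lemma. ∎

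### A.4 Proof of Theorem 1

**Part (i).** Fix $1\le j\le d-1$ and a flat $W$ of codimension $j$. The polynomials $P$ on $W$ of degree at most $d-j$ form a copy of $\mathrm{RM}(m-j,d-j)$. Their extensions by zero, written $1_WP$, belong to $\mathrm{RM}(m,d)$.

For each $x$, the function $\Phi_x(P)=f(x+1_WP)$ is flat-Lipschitz, because a flat of codimension $d-j$ in $W$ has codimension $d$ in $\mathbb F_2^m$. Since $m-j\ge8^{d-j}$, Lemma 2 applies to $\Phi_x$.

For $z\in W$, the coefficient $\hat\Phi_x(\{z\})$ is the sum of $\hat f(\chi)\chi(x)$ over those $\chi$ with $\chi(1_WP)=(-1)^{P(z)}$ for all $P$. Choose a smallest representing set $T_\chi$ for each character. The condition just stated holds whenever $T_\chi\cap W=\{z\}$. Squaring, averaging over $x$ and summing over $z$ gives
$$\sum_\chi\hat f(\chi)^2\,\mathbf 1\{|T_\chi\cap W|=1\}\le Cd^2 .$$

Now let $W$ be uniform, and let $X=|T_\chi\cap W|$. Put $\lambda=\mathbb EX=2^{-j}\deg\chi$. By (2),
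$$\Pr[X=1]\ge\mathbb E[X-X(X-1)]\ge\lambda-\lambda^2 .$$
This is at least $3/16$ when $2^{j-2}<\deg\chi\le2^{j-1}$. The Fourier weight in that range of degrees is therefore at most $Cd^2$.

These ranges cover all degrees from $1$ to $2^{d-2}$. By (3), the larger degrees have total weight at most $1/c_0$. Summing over $j$ proves (i).

**Part (ii).** Let $\nu$ be the uniform measure. For a set $A$, let $f_A(x)$ be the least number of generators $1_V$ needed to move $x$ into $A$. This function is flat-Lipschitz, so
$$t^2\,\nu(A)\,\nu(f_A>t)\le\operatorname{Var}f_A\le Cd^3.$$
Hence there is an integer $t_0=O(d^{3/2})$ such that the enlargement $A^+=\{f_A\le t_0\}$ has measure at least $9/10$ whenever $\nu(A)\ge1/10$.

Suppose instead that $0<\nu(A)<1/10$, and let $J=\lceil1/(5\nu(A))\rceil$. The union of $J$ independent uniform translates of $A$ has expected measure at least $1-e^{-1/5}>1/10$. Fix translates that attain this value. Enlargement commutes with translations and unions, so $J\nu(A^+)\ge9/10$. Since $J\nu(A)\le3/10$, we get $\nu(A^+)\ge3\nu(A)$.

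A set of measure at least $\varepsilon$ thus reaches measure $9/10$ after $\lceil\log_3(1/\varepsilon)\rceil+1$ enlargements. The same holds with $\delta$ for the second set, and the two enlarged sets intersect. The original sets therefore contain points that differ by $O(t_0\Lambda)$ generators, each of weight $2^{-d}$. ∎

## Appendix B. The Query Lower Bound

**Overview.** An algorithm learns the projection of $g$ onto a space of dimension about $q$. The correlation of its output with that space can be estimated on a random subspace of $\mathbb F_2^m$ of dimension about $\log q$. It then suffices to take a union bound over light polynomials in that many variables.

### B.1 Counting light polynomials

The following is a version of the argument of Kaufman et al. (2012).

**Lemma 3.** *For $0\le j\le d$, at most $2^{6h(h+1)^{d-j}}$ elements of $\mathrm{RM}(h,d)$ have weight at most $2^{-j-2}$.*

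*Proof.* Let $e$ be such an element. For independent uniform $t_1,\dots,t_j\in\mathbb F_2^h$, the derivative
$$w\mapsto\sum_{I\subseteq[j]}e\Big(w+\sum_{i\in I}t_i\Big)$$
has degree at most $d-j$. For fixed $w$, each term with $I\ne\emptyset$ is nonzero with probability $\mathrm{wt}(e)$. The derivative therefore equals $e(w)$ with probability at least $3/4$.

Take $6h$ independent derivatives. By Hoeffding's inequality, at least half of them are wrong at $w$ with probability at most $e^{-3h/4}<2^{-h}$. For some choice of derivatives, $e$ is thus their pointwise majority. Each derivative is one of at most $2^{(h+1)^{d-j}}$ polynomials. ∎

### B.2 Proof of Theorem 2

Put $\rho=2^{k-d}$, $\eta=2^{-d/8}$ and $Q=q+2$. Fix the algorithm's coins, and let it also query $x$ and its output $y$. By repeating queries, we may assume it makes exactly $Q$.

*Step 1: The information obtained.* For real functions on $\mathbb F_2^m$, write $\langle u,v\rangle=\mathbb E_zu(z)v(z)$ and $X(u)=2^{-m/2}\sum_zg_zu(z)$. Then $X(u)$ has variance $\langle u,u\rangle$, and $f_g(y)=X((-1)^y)$.

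Apply Gram–Schmidt to the queried sign vectors, in order, to obtain $v_1,\dots,v_Q$, and set $\gamma_i=X(v_i)$. If the $i$th vector lies in the span of the earlier ones, set $v_i=0$ and let $\gamma_i$ be a fresh standard Gaussian. Each $v_i$ is determined by $\gamma_1,\dots,\gamma_{i-1}$. Conditionally on these values, $\gamma_i$ is standard Gaussian.

Let $e=x+y$ and $u=(-1)^y-(-1)^x$. Then $|u|\le2$ and $\langle u,u\rangle=4\,\mathrm{wt}(e)$. Since $u$ lies in the span of the $v_i$,
$$f_g(y)-f_g(x)=\sum_i\gamma_i\langle v_i,u\rangle .$$

*Step 2: Passing to $h$ variables.* Let $A:\mathbb F_2^h\to\mathbb F_2^m$ be a uniform affine map, independent of everything else. Write $\langle v,u\rangle_A=\mathbb E_wv(Aw)u(Aw)$. The points $Aw$ are uniform and pairwise independent. Hence, for fixed $v$ and $u$,
$$\mathbb E_A\big(\langle v,u\rangle_A-\langle v,u\rangle\big)^2\le4\langle v,v\rangle2^{-h}.$$
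Apply this to each $v_i$ and to $\sum_i\gamma_iv_i$, whose expected squared norm is at most $Q$. Markov's inequality gives
$$\Pr\Big[\Big|\sum_i\gamma_i\big(\langle v_i,u\rangle_A-\langle v_i,u\rangle\big)\Big|>\frac\eta2\Big]\le\frac{16Q}{2^h\eta^2},$$
$$\Pr\Big[\sum_i\big(\langle v_i,u\rangle_A-\langle v_i,u\rangle\big)^2>\rho\Big]\le\frac{4Q}{2^h\rho}.$$
Chebyshev's inequality similarly gives
$$\Pr\big[\mathrm{wt}(e)\le\rho,\ \mathrm{wt}(e\circ A)>2\rho\big]\le\frac1{2^h\rho}.$$
These three probabilities sum to at most $21Q2^{2d-h}$.

Suppose that none of these exceptional events occurs and that the event of the theorem does. Since $\sum_i\langle v_i,u\rangle^2\le4\rho$, we then have
$$\mathrm{wt}(e\circ A)\le2\rho,\qquad\sum_i\langle v_i,u\rangle_A^2\le9\rho,\qquad\Big|\sum_i\gamma_i\langle v_i,u\rangle_A\Big|\ge\frac\eta2 .\tag{8}$$

*Step 3: The union bound.* Condition on $A$, and fix $e'\in\mathrm{RM}(h,d)$. Define
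$$c_i=\mathbb E_w\Big[v_i(Aw)\,(-1)^{x(Aw)}\big((-1)^{e'(w)}-1\big)\Big].$$
This number is determined by $\gamma_1,\dots,\gamma_{i-1}$, and it equals $\langle v_i,u\rangle_A$ when $e\circ A=e'$.

For every real $\lambda$, the variable $\exp(\lambda\sum_i\gamma_ic_i-\tfrac{\lambda^2}2\sum_ic_i^2)$ has mean one. Consequently
$$\Pr\Big[\Big|\sum_i\gamma_ic_i\Big|\ge\frac\eta2,\ \sum_ic_i^2\le9\rho\Big]\le2\exp\Big(-\frac{\eta^2}{72\rho}\Big)=2\exp\Big(-\frac{2^{3d/4-k}}{72}\Big).$$

By Lemma 3 with $j=d-k-3$, at most $\exp(6(h+1)^{k+4})$ polynomials $e'$ have weight at most $2\rho$. The definition of $k$ gives $(2h+2)^{k+4}\le2^{d/2}$, so $6(h+1)^{k+4}\le2^{d/2-k}$. The probability of (8) is therefore at most
$$2\exp\Big(2^{d/2-k}\big(1-2^{d/4}/72\big)\Big).$$
If $2^{d/4}\ge72$, this is at most $2\exp(1-2^{d/4}/72)$, because $k\le d/2$. Otherwise the bound in the theorem exceeds one. ∎

## Appendix C. Proofs of the Separations

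### C.1 Estimates for one block

Theorem 1(ii) and (1) imply that any two subsets of $\mathcal B$, of measures at least $\varepsilon$ and $\delta$, are within Hamming distance
$$C_1r\Lambda.\tag{9}$$

In Theorem 2, take $h=\lceil\log(n(q+2))\rceil+3d$. For large $n$ we have $4\le\log(2h+2)\le2K\log\log n$, and so
$$\Gamma^5\le2^k\le2^{d/8}.\tag{10}$$
Since $\log n=O(d^2)$, the probability in Theorem 2 is at most $22\cdot2^{-d}/n$. We also use that $\Gamma$ grows faster than every power of $d$.

### C.2 Proof of Theorem 3

**Part (i).** Let $\varphi$ be $1$-Lipschitz on $\mathcal B$. By (9), it deviates from a median by at least $t$ with probability at most $8e^{-t/(C_1r)}$. The standard moment bound for subexponential variables gives
$$\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le e^{C\lambda^2r^2}\qquad\text{for }|\lambda|\le c/r.$$
For a single free bit, the corresponding bound is $e^{\lambda^2/8}$.

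Now let $\varphi$ be $1$-Lipschitz on $\mathcal C$, and reveal the blocks and free bits one at a time. Each martingale difference is a centered $1$-Lipschitz function of the part just revealed. Since $Lr^2\le n$,
$$\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le e^{C\lambda^2n}\qquad\text{for }|\lambda|\le c/r .$$

Let the two sets be at distance $D$, and let $\varphi$ be the distance to the first. For $0<\lambda\le c/r$,
$$\varepsilon\delta\, e^{\lambda D}\le\mathbb Ee^{-\lambda\varphi}\ \mathbb Ee^{\lambda\varphi}\le e^{2C\lambda^2n}.$$
The choice $\lambda=c\sqrt{\Lambda/n}$ is allowed because $\Lambda\le\sqrt n\le n/r^2$. It yields $D=O(\sqrt{n\Lambda})$.

**Part (ii).** Fix the input, with blocks $E(x_i)$. Let $y_1,\dots,y_L$ be the decoded blocks of the attacker's output.

For each $i$, regard the vectors $g^j$ with $j\ne i$ as additional coins. One label query can then be answered with one evaluation of $f_{g^i}$. By Theorem 2 and a union bound, except with probability $22\cdot2^{-d}$, every block satisfies
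$$\mathrm{wt}(x_i+y_i)>2^{k-d}\qquad\text{or}\qquad|f_{g^i}(y_i)-f_{g^i}(x_i)|<2^{-d/8}.$$

On this event,
$$|\tanh f_{g^i}(y_i)-\tanh f_{g^i}(x_i)|\le2\cdot2^{d-k}\,\mathrm{wt}(x_i+y_i)\qquad\text{for every }i.$$
Indeed, in the first case the right side exceeds $2$. In the second case, either $y_i=x_i$ or $\mathrm{wt}(x_i+y_i)\ge2^{-d}$, and $2^{-d/8}\le2^{-k}$ by (10).

Suppose that the attacker changes at most $\Gamma\sqrt n$ bits. Nearest-word decoding at most doubles the distance from the input, so (1) gives $\sum_i\mathrm{wt}(x_i+y_i)\le4\Gamma\sqrt n/n_0$. Using $\sqrt n\le2r\sqrt L$ and (10),
$$|F(y)-F(x)|\le\frac{8\cdot2^{d-k}\,\Gamma\sqrt n}{n_0}\le16d^{3/2}\Gamma^{-4}\sqrt L .$$

The label can change only if $|F(x)|$ is at most this quantity. The variable $F(x)$ is a sum of $L$ independent copies of $\tanh\xi$, with $\xi$ standard Gaussian. By the Berry–Esseen theorem, the success probability is therefore at most
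$$Cd^{3/2}\Gamma^{-4}+CL^{-1/2}+22\cdot2^{-d},$$
which is at most $1/\Gamma$ for large $n$. ∎

### C.3 Proof of Theorem 4

Take the uniform measure on the points $E(x)/\sqrt{C_1r}\in\mathbb R^{n_0}\subseteq\mathbb R^n$. Squared Euclidean distance between these points is Hamming distance divided by $C_1r$. Thus (9) gives (i).

Label each point of $\mathbb R^n$ by the sign of $f_g(y)$, where $E(y)/\sqrt{C_1r}$ is a nearest support point, chosen by a fixed rule. As before, the classifier is almost surely balanced.

If an attack on $x$ succeeds at radius $\Gamma$, its decoded output $y$ corresponds to a support point within distance $2\Gamma$ of the input. By (1) and (10), for large $n$,
$$\mathrm{wt}(x+y)\le\frac{8C_1r\Gamma^2}{n_0}=8C_1d^{3/2}\Gamma^22^{-d}\le2^{k-d}.$$

The labels differ, so $|f_g(y)-f_g(x)|\ge|f_g(x)|$. Since $f_g(x)$ is standard Gaussian, $|f_g(x)|<2^{-d/8}$ has probability at most $2^{-d/8}$. By Theorem 2, the success probability is at most $2^{-d/8}+22\cdot2^{-d}/n\le1/\Gamma$. ∎
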